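# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE SUBSPACE LIMITED MEMORY QUASI-NEWTON ALGORITHM OF NI AND YUAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Ni and Yuan for their subspace limited memory quasi-Newton algorithm. The theorem concerns a twice continuously differentiable function on a bounded box. It states that every accumulation point of the iterates is a Kuhn-Tucker point, provided that the reduced quasi-Newton matrices are uniformly bounded and uniformly positive along the reduced gradient. We observe that the search direction, although defined on four separate index sets, is a single projected gradient step onto a larger box, with its inactive part multiplied by the quasi-Newton matrix. One projection inequality then gives both descent and, in the limit, optimality.

*Mathematics Subject Classification.* 65K05, 90C06, 90C30.

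*Key words and phrases.* Bound constrained optimization, subspace quasi-Newton method, projected search, global convergence.

## 1. Introduction

We study an algorithm for the problem

$$\text{minimize}\quad f(x)\qquad\text{subject to}\quad x\in\Omega=\{x\in\Re^n:\ l\le x\le u\},\tag{1.1}$$

where $l,u\in\Re^n$, $l_i<u_i$ for all $i$, and $f$ is twice continuously differentiable on $\Omega$. We write $g=\nabla f$. The norm $\|\cdot\|$ is Euclidean, and $P_C$ is the projection onto a closed convex set $C$.

Methods that take Newton-like steps in the free variables and gradient steps in the variables near a bound go back to Bertsekas [2]. The subspace limited memory quasi-Newton (SLMQN) algorithm of Ni and Yuan [7] is of this kind. Their main result [7, Theorem 3.2] is that, under two uniform bounds on the quasi-Newton matrices, all accumulation points are Kuhn-Tucker points. Their proof follows four index sets through a feasibility lemma and a descent estimate, and obtains three separate limits. It ends with an argument by contradiction that tracks the set to which an index belongs near an accumulation point. Ferry, Gill, Wong and Zhang [4] analyze related active-set methods with the same acceptance test, also arguing by contradiction.

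In this paper we prove the theorem of Ni and Yuan, with its hypotheses unchanged, by removing the index sets at the start. If we discard the bounds that are far from the current point, we obtain a larger box, and the rules for the active variables are exactly the formula for projection onto it. This box coincides with $\Omega$ near the current point, so short steps are feasible. It also contains $\Omega$, so its projection inequality holds for every feasible point at every iteration, and we can pass to the limit directly. Neither the case analysis at the accumulation point nor the argument by contradiction is needed.

The tools are classical. The gradient step projected onto the nearly active constraints is the direction of Pshenichnyi's linearization method [8]. The use of the projection inequality comes from the theory of gradient projection [3], [6], and it appears in [5] for a projected Newton-Krylov method. The lower bound on the steplength is the usual argument for Armijo's rule [1], which [7] also uses. What is new, as far as we know, is the identification of the SLMQN direction in Lemma 2.1 and the resulting proof.

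Section 2 describes the algorithm and makes this identification. Section 3 proves the theorem. No result of [7] is used.

## 2. Algorithm

We begin by recalling the direction of [7] and rewriting it.

**2.1. Search directions.** Fix a tolerance $\epsilon_b$ with $0<\epsilon_b<\frac13\min_i(u_i-l_i)$. Consider an iterate $x=x_k\in\Omega$ with gradient $g=g_k=g(x_k)$. We omit the index $k$ while one iteration is being discussed. The sets

$$L=\{i:\ x_i\le l_i+\epsilon_b\},\qquad U=\{i:\ x_i\ge u_i-\epsilon_b\}$$

are disjoint. The active set is $A=L\cup U$, and the inactive set $B$ is its complement. The corresponding parts of a vector $v$ are written $v_A$ and $v_B$. With $\sigma_i=(l_i+u_i-2x_i)g_i$, Ni and Yuan divide $A$ into

$$\begin{aligned}
A_1&=\{i\in A:\ \sigma_i\ge0,\ x_i\in\{l_i,u_i\}\},\\
A_2&=\{i\in A:\ \sigma_i<0\},\\
A_3&=\{i\in A:\ \sigma_i\ge0,\ l_i<x_i<u_i\}.
\end{aligned}$$

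Given a square matrix $H=H_k$ of order $|B|$, their direction $d=d_k$ is

$$d_B=-Hg_B,\qquad
d_i=\begin{cases}0,& i\in A_1,\\ -g_i,& i\in A_2,\\ -\lambda_ig_i,& i\in A_3,\end{cases}\tag{2.1}$$

where, for $i\in A_3$,

$$\lambda_i=\begin{cases}(x_i-l_i)/g_i,& i\in L\ \text{ and }\ x_i-g_i\le l_i,\\ (x_i-u_i)/g_i,& i\in U\ \text{ and }\ x_i-g_i\ge u_i,\\ 1,&\text{otherwise.}\end{cases}\tag{2.2}$$

We now keep only the bounds within $\epsilon_b$ of $x$, and define

$$\Omega_k=\{y\in\Re^n:\ y_i\ge l_i\ \ (i\in L),\quad y_i\le u_i\ \ (i\in U)\}\supseteq\Omega,$$

$$p=p_k=P_{\Omega_k}(x-g)-x.\tag{2.3}$$

**Lemma 2.1.** *We have $p_B=-g_B$, and the direction (2.1) is given by*

$$d_A=p_A,\qquad d_B=Hp_B.$$

*Proof.* Projection onto $\Omega_k$ acts on each coordinate separately. The coordinates in $B$ are unconstrained, so $p_B=-g_B$ and $d_B=Hp_B$.

For $i\in L$ we have $x_i+p_i=\max\{x_i-g_i,\,l_i\}$, and $\sigma_i$ has the sign of $g_i$. The maximum equals $x_i-g_i$ on $A_2$, where $g_i<0$. It equals $l_i=x_i$ on $A_1$, where $g_i\ge0$. It equals $x_i-\lambda_ig_i$ on $A_3$, by (2.2). Hence $p_i=d_i$. The case $i\in U$ is symmetric. □

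The sets $A_1,A_2,A_3$ play no further part.

**2.2. Projected search.** Fix $\mu\in(0,1/2)$ and let $\phi(\alpha)=f(P_\Omega(x+\alpha d))$. A trial step $\alpha$ is accepted if

$$\phi(\alpha)\le\phi(0)+\mu\alpha\phi'(0),\tag{2.4}$$

where $\phi'(0)$ is the right derivative. The first trial is $1$. A rejected trial $\alpha$ is replaced by $\max\{0.1\alpha,\alpha^*\}$, where $\alpha^*$ minimizes the quadratic that matches $\phi(0)$, $\phi'(0)$ and $\phi(\alpha)$. The steplength $\alpha_k$ is the first accepted trial.

The next lemma replaces [7, Lemma 2.2].

**Lemma 2.2.** *If $0\le\alpha\le1$ and $\alpha\|d\|\le\epsilon_b$, then $x+\alpha d\in\Omega$. In particular, $\phi'(0)=g^Td$.*

*Proof.* The set $\Omega_k$ constrains only the coordinates in $A$, and $d_A=p_A$. So it contains $x+d$ as well as $x$, and by convexity it contains $x+\alpha d$. The discarded bounds are more than $\epsilon_b$ away from $x$, so $x+\alpha d$ satisfies them too. □

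**2.3. The SLMQN iteration.** The complete method is as follows.

**Algorithm 2.3** (Ni and Yuan [7]).

*Step 0.* Take $x_0\in\Omega$, $H_0=I$ and $k=0$.

*Step 1.* Form $d_k$ by (2.1).

*Step 2.* Obtain $\alpha_k$ from the search of Section 2.2, and put $x_{k+1}=P_\Omega(x_k+\alpha_kd_k)$. Stop if a termination test is met.

*Step 3.* Form $H_{k+1}$, increase $k$ by one, and return to Step 1.

In [7], Step 3 is a limited memory BFGS update. The convergence theorem depends on this step only through hypothesis (ii) below, so we allow any rule for choosing $H_{k+1}$.

## 3. Convergence analysis

A point $x^*\in\Omega$ is a Kuhn-Tucker point of (1.1) if $g_i(x^*)\ge0$ whenever $x_i^*<u_i$, and $g_i(x^*)\le0$ whenever $x_i^*>l_i$. By varying one coordinate at a time, we see that this follows from

$$g(x^*)^T(y-x^*)\ge0\qquad\text{for all }y\in\Omega.\tag{3.1}$$

We use one standard fact about projections (see, for example, [3]): if $C$ is nonempty, closed and convex, then $(P_Cz-z)^T(y-P_Cz)\ge0$ for all $z\in\Re^n$ and $y\in C$. Taking $C=\Omega_k\supseteq\Omega$ and $z=x_k-g_k$ gives

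$$(g_k+p_k)^T(y-x_k-p_k)\ge0\qquad\text{for all }y\in\Omega\text{ and all }k.\tag{3.2}$$

This is (3.1) at $x_k$, perturbed by $p_k$. It therefore remains to show that $p_k\to0$.

**Theorem 3.1** (Ni and Yuan [7, Theorem 3.2]). *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.3 for problem (1.1). Suppose that*

(i) *$f$ is twice continuously differentiable on $\Omega$;*

(ii) *there are constants $\gamma_1,\gamma_2>0$ such that, at every iteration,*

$$g_B^THg_B\ge\gamma_1\|g_B\|^2,\qquad\|H\|\le\gamma_2.$$

*Then each accumulation point of $\{x_k\}$ is a Kuhn-Tucker point of (1.1).*

*Proof.* We may assume $\gamma_1\le1\le\gamma_2$. Let $M>0$ bound both $\|\nabla f\|$ and $\|\nabla^2f\|$ on the compact set $\Omega$.

Putting $y=x_k$ in (3.2) gives $(g+p)^Tp\le0$. Hence $\|p\|\le\|g\|\le M$ and, since $g+p$ vanishes on $B$, also $-g_A^Tp_A\ge\|p_A\|^2$. By Lemma 2.1 and (ii),

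$$-g^Td=-g_A^Tp_A+g_B^THg_B\ge\gamma_1\|p\|^2,\qquad\|d\|\le\gamma_2\|p\|\le\gamma_2M.\tag{3.3}$$

Let

$$\bar\alpha=\min\Big\{1,\ \frac{\epsilon_b}{\gamma_2M},\ \frac{\gamma_1}{\gamma_2^2M}\Big\}.$$

If $0<\alpha\le\bar\alpha$, then $x+\alpha d\in\Omega$ by Lemma 2.2, and Taylor's theorem and (3.3) give

$$\phi(\alpha)-\phi(0)\le\alpha g^Td+\tfrac12M\gamma_2^2\alpha^2\|p\|^2\le\alpha g^Td+\tfrac12\alpha\gamma_1\|p\|^2\le\tfrac12\alpha g^Td\le\mu\alpha g^Td.$$

Thus only trials larger than $\bar\alpha$ can be rejected. The first trial is $1$, and each later trial is at least a tenth of a rejected one, so $\alpha_k\ge\bar\alpha/10$. From (2.4) and (3.3),

$$f(x_k)-f(x_{k+1})\ge c\,\|p_k\|^2,\qquad c=\mu\gamma_1\bar\alpha/10.\tag{3.4}$$

Since $f$ is bounded below on $\Omega$, it follows that $p_k\to0$. If a subsequence of $\{x_k\}$ converges to $x^*$, then $x^*\in\Omega$, and taking the limit in (3.2) along that subsequence gives (3.1). □

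*Remark 1.* The two inequalities in (ii) are conditions (3.3) and (3.4) of [7]. There they are written with the matrix $P_0$ whose columns are the coordinate vectors $e_i$, $i\in B$, so that $g_B=P_0^Tg$. The second is printed with an extra transpose, and we read it as a bound on $\|P_0HP_0^T\|=\|H\|$. As in the original theorem, (ii) is a hypothesis. We neither use nor verify the separate assertion in [7] that the limited memory updates satisfy it. The proof does not require $H$ to be symmetric or positive definite.

*Remark 2.* The theorem takes the iterates as given, but the same estimates show that the search is finite whenever (i) holds and $H_k$ satisfies (ii). Put $s=-g^Td\ge0$. If $s=0$, then $d=0$ by (3.3), and the first trial is accepted. If $s>0$ and $\alpha$ is rejected, then $\phi(\alpha)-\phi(0)+\alpha s>(1-\mu)\alpha s$. The interpolating quadratic is therefore strictly convex, and

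$$0<\alpha^*=\frac{\alpha^2s}{2\,(\phi(\alpha)-\phi(0)+\alpha s)}<\frac{\alpha}{2(1-\mu)}.$$

Since $2(1-\mu)>1$, the trials decrease geometrically. The search ends, at the latest, when a trial is at most $\bar\alpha$.

Inequality (3.4) also bounds the number of iterations needed to meet the termination test used in [7, Section 4].

**Corollary 3.2.** *Assume (i) and (ii), let $\tau>0$, and let $c$ be as in (3.4). The number of iterations at which $\|P_\Omega(x_k-g_k)-x_k\|_\infty>\tau$ is at most $(f(x_0)-\min_\Omega f)/(c\tau^2)$.*

*Proof.* In each coordinate, projecting onto an interval and then onto a subinterval is the same as projecting onto the subinterval. Hence $P_\Omega(x_k-g_k)=P_\Omega(x_k+p_k)$, and this point is within $\|p_k\|$ of $x_k$. At each iteration being counted we thus have $\|p_k\|>\tau$, so by (3.4) it lowers $f$ by more than $c\tau^2$. No iteration increases $f$. □
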